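# The Optimal Drift Exponent of Semi-Discriminant Analysis: Thread Length and Seshadri Constants

Claude

*Autonomous unpublished manuscript*

***Abstract*—Given groups of samples (threads), each produced by one unnamed speaker, semi-discriminant analysis seeks the Fisher discriminant subspace. If thread means drift by at most $\delta$ from their speaker's mean, the method of Giannakopoulos and Petridis errs by $O(\delta^2)$. This study asks how much better any method can do. We consider independent threads of $L$ conditionally independent samples, with bounded fourth moments and no parametric form, and let $\delta\to0$ with everything else fixed. For any distinct speaker means, we construct indistinguishable models whose Fisher subspaces differ by order $\delta^e$, where $e$ is defined by a polynomial interpolation problem. A moment estimator attains this order for almost every configuration of speakers at every $L\ge2$, and for every configuration once $L$ is large. For affinely independent means it is always attained, and $e=\lfloor L/2\rfloor+1$. In general $e=\varepsilon L+O(1)$, where $\varepsilon$ is the Seshadri constant of the means. For almost every configuration, we also find the exact thread length at which $\delta^2$ stops being optimal.**

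***Index Terms*—Class threads, Fisher linear discriminant analysis (FLD), lower bounds, Seshadri constants.**

## I. Introduction

Speaker diarization benefits from features that retain the differences between speakers and discard everything else. Fisher linear discriminant analysis (FLD) provides such features, but it needs the very labels that diarization is meant to produce. Fisher linear semi-discriminant analysis (FLsD), due to Giannakopoulos and Petridis [1], replaces the speakers by *class threads*: short runs of samples that share an unknown speaker.

Several earlier approaches assume that each group is sampled from its class distribution exactly. This is the setting of relevant component analysis by Bar-Hillel *et al.* [2], and of the identifiability theory of Vandermeulen and Scott [3]. Bansal *et al.* [4] recover the Fisher subspace from pairs that may be wrongly linked, but each sample still follows a fixed Gaussian component. The distinctive step of [1] is to let each thread drift from its class by up to $\delta$, at a cost of $O(\delta^2)$ in the subspace. It is left open there whether this cost belongs to the method or to the problem.

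Limits caused by finite group size have been studied for binomial populations by Tian *et al.* [5] and by Lee and Kennedy [6]. Their targets are a general distribution and a smooth density on an interval, so no geometry of classes enters. The present study shows that, for drifting threads, this geometry determines the answer.

Consider $C$ speakers whose distinct means span $r$ dimensions of a larger feature space. Under the sampling model of Section II, and for small $\delta$, the contributions are as follows.

- For every configuration and thread length $L\ge2$, every method has worst-case error at least of order $\delta^e$, however many threads it sees. The integer $e$ is found by solving linear systems.
- A moment estimator has error $O(\delta^e+n^{-1/2})$ from $n$ threads. This holds for all $L\ge2$ if the means are affinely independent or the configuration avoids a null set. It holds for every configuration if $L\ge(2r+1)C$.
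- The exponent grows linearly in $L$, with slope equal to the Seshadri constant of the means. For affinely independent means $e=\lfloor L/2\rfloor+1$, so four samples per thread already give $\delta^3$.
- For almost every configuration, $\delta^2$ can be beaten exactly when $(r+1)C\le\binom{L+r-1}{r}$, apart from three listed exceptions.

Matching the moments that enter a polynomial likelihood is a standard route to lower bounds [5], [6]. Fitting moments and comparing fits by interpolation follows Wu and Yang [7]. Estimating equations that are flat to high order in a nuisance parameter appear in Mackey *et al.* [8]. The results from algebraic geometry are quoted where they are used.

Section II defines the problem and proves the lower bound. Section III gives the estimator. Section IV evaluates the exponent, and Section V discusses the scope of the results.

## II. Class Threads of Finite Length

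### A. Background on FLsD

Fix the dimension $d$, the number of classes $C$, the thread length $L\ge2$ and a bound $M$.

*Assumption 1:* Threads are independent and identically distributed. To generate one, a class $c$ is drawn with probability $\pi_c>0$. A distribution $F$ on $\mathbb R^d$ is then drawn from a law depending on $c$, and $x_1,\dots,x_L$ are drawn independently from $F$. Only these samples are observed. Writing $\mu$ for the mean of $F$ and $a_c=E[\mu\mid c]$ for the class mean, almost surely

$$|\mu-a_c|\le\delta,\qquad \int|x|^4\,dF\le M^4 .$$

Let $\mathcal M_\delta$ be the set of such models. Note that $\delta$ bounds the drift of a thread's *expectation*, whereas [1] states its bound for observed averages. If the observed averages were within a small $\delta$ of distinct class means, clustering them would reveal all the labels.

Let $S_m=\operatorname{Cov}(x_1)$ and $S_b=\operatorname{Cov}(a_c)$. The FLD subspace $V(P)$ of a model $P$ is spanned by the $r$ leading generalized eigenvectors of $(S_b,S_m)$, with an arbitrary choice in degenerate cases. The distance between two subspaces is the spectral norm of the difference of their orthogonal projectors.

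We use coordinates in which the true model has mean zero and $S_m=I$. A *configuration* $(\pi,a)$ consists of positive priors and distinct means with $\sum_c\pi_ca_c=0$ and $S_b\prec I$, whose span $V$ has dimension $1\le r<d$. Let $\mathcal M_\delta(\pi,a)\subset\mathcal M_\delta$ consist of the models with this configuration and $S_m=I$. Their FLD subspace is $V$, and $\Pi$ denotes the projector onto it.

We assume $M\ge B:=d(1+\max_c|a_c|)$. Throughout, $\delta$ is sufficiently small, and constants depend only on the configuration, $d$, $L$ and $M$.

The following form of the Davis–Kahan bound [9] is proved in the Appendix.

*Lemma 1:* Let $\lambda$ be the least nonzero eigenvalue of $S_b$. Let $T$ be symmetric with $\|T-S_b\|\le\lambda/4$, and let $V_T$ be its leading $r$-dimensional eigenspace. Then

$$\frac{\|(I-\Pi)T\Pi\|}{2\|T\|}\le\operatorname{dist}(V_T,V)\le\frac{2}{\lambda}\|(I-\Pi)T\Pi\|.$$

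The analysis in [1] rests on the decomposition

$$\operatorname{Cov}(\mu)=S_b+S_h,\qquad S_h=\operatorname{Cov}(\mu-a_c),\qquad\|S_h\|\le\delta^2. \tag{1}$$

The covariance of a thread average is $(1-1/L)\operatorname{Cov}(\mu)+I/L$. With unlimited threads, FLsD therefore returns the leading eigenspace of $S_b+S_h$, which is within $O(\delta^2)$ of $V$.

This order is exact for FLsD at every $L$. Indeed, take Gaussian threads with drift $\pm\delta(v+w)/\sqrt2$, where $v\in V$ and $w\perp V$ are unit vectors. The off-diagonal block in Lemma 1 then has norm $\delta^2/2$.

### B. Definition of the Drift Exponent

*Definition 1 (Ambiguity):* $R_L(\delta)$ is the supremum of $\operatorname{dist}(V(P'),V)$ over all $P\in\mathcal M_\delta(\pi,a)$ and $P'\in\mathcal M_\delta$ that give $(x_1,\dots,x_L)$ the same law.

For any such pair and any number of threads, every method has expected error at least half that distance under one of the two models. As in [1], the target consists of the $r$ leading directions. The between-class scatter of $P'$ is not required to have rank exactly $r$.

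Let $\mathcal P_D$ be the space of real polynomials on $V$ of degree at most $D$.

*Definition 2 (Rounding Map):* A polynomial map $Q:V\to V$ is a *rounding map of order $k$* at $a$ if

$$Q(y)=a_c+O(|y-a_c|^k)\quad\text{as }y\to a_c,\qquad c=1,\dots,C.$$

For $D\ge1$, let $\kappa(D)$ be the largest order achieved in degree at most $D$. The *drift exponent* is

$$e=1+\kappa(L-1).$$

The identity has order one, and an order above $D$ would force $Q$ to be constant. Thus $1\le\kappa(D)\le D$. For each $k$, the defining conditions are linear in the coefficients of $Q$.

To see the role of $Q$, split $\mu=y+z$ with $y=\Pi\mu$. The bias of FLsD comes from $E[zy^\top]$. Replacing $y$ by $Q(y)$ suppresses the drift of $y$, and $L$ samples give access to $E[zQ(y)^\top]$ when $\deg Q\le L-1$. The next theorem shows that no other use of the threads yields a higher power of $\delta$.

### C. The Lower Bound

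*Theorem 1:* For every configuration and every $L\ge2$, there is $c_0>0$ such that $R_L(\delta)\ge c_0\delta^e$ for all small $\delta$.

*Proof:* Put $D=L-1$ and $k=\kappa(D)$.

*Step 1) A relation among derivatives.* There is no rounding map of order $k+1$ and degree at most $D$. Hence, for some linear form $\ell$ on $V$, no $q\in\mathcal P_D$ has value $\ell(a_c)$ and vanishing derivatives of orders $1,\dots,k$ at every $a_c$. By linear duality there are real numbers $\zeta_{c\alpha}$, indexed by classes and multi-indices $|\alpha|\le k$, such that

$$\sum_{c,\alpha}\zeta_{c\alpha}\,\partial^\alpha q(a_c)=0\quad(q\in\mathcal P_D),\qquad\sum_c\zeta_{c0}a_c\ne0. \tag{2}$$

Taking $q=1$ gives $\sum_c\zeta_{c0}=0$.

Choose points $u_1,\dots,u_J\in V$ on which evaluation is injective on $\mathcal P_D$. After translating and scaling them, we have $\sum_ju_j=0$ and $|u_j|\le1/4$. There are weights $\omega_{j\alpha}$ with $\partial^\alpha p(0)=\sum_j\omega_{j\alpha}p(u_j)$ for all $p\in\mathcal P_D$. Define

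$$b_{cj}=\frac{\gamma J}{\pi_c}\sum_{|\alpha|\le k}\delta^{k-|\alpha|}\zeta_{c\alpha}\omega_{j\alpha},$$

where the constant $\gamma>0$ is small enough that $|b_{cj}|\le1$ for all $\delta\le1$. Applying the weights to $p(u)=q(a_c+\delta u)$ and to $p=1$ gives, for $q\in\mathcal P_D$,

$$\sum_{c,j}\frac{\pi_c}{J}b_{cj}\,q(a_c+\delta u_j)=0,\qquad \frac1J\sum_jb_{cj}=\frac{\gamma\delta^k\zeta_{c0}}{\pi_c}. \tag{3}$$

*Step 2) Two laws of drift.* Fix a unit vector $w\perp V$. Given $c$, draw $j$ uniformly, then draw a sign $\tau$, and set

$$\mu=a_c+\delta u_j+\tfrac14\delta\tau w. \tag{4}$$

In the first law the sign is fair. In the second, $E[\tau\mid c,j]=b_{cj}$.

Any polynomial of degree at most $L$, evaluated at $y+\delta\tau w/4$ with $y\in V$, equals $p_0(y)+\tau p_1(y)$ with $p_1\in\mathcal P_{L-1}$. By (3), the two laws of $\mu$ have equal moments up to degree $L$.

*Step 3) Two models.* Let $G$ be uniform on the sphere of radius $B$, and let $\sigma^2=B^2/d\ge1$. For $|\mu|\le B/d$, which covers (4), define

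$$F_\mu(dx)=(1+\mu^\top x/\sigma^2)\,G(dx).$$

This is a probability distribution with mean $\mu$ and second moment matrix $\sigma^2I$. Since $S_b\prec I$, we can fix $\theta\in(0,1)$ so small that

$$\Sigma=\frac{1-\theta\sigma^2}{1-\theta}I-S_b\succ0.$$

With probability $1-\theta$, a thread of class $c$ has distribution $\mathcal N(a_c,\Sigma)$. With probability $\theta$, it has distribution $F_\mu$ with $\mu$ given by (4). The two laws of Step 2 thus define models $P$ and $P'$.

Their Gaussian parts agree. In the remaining part, the density of a thread with respect to $G^{\otimes L}$ is

$$E\prod_{i=1}^L(1+\mu^\top x_i/\sigma^2).$$

It involves only moments of $\mu$ up to degree $L$, so the observed laws are equal.

Both models have mean zero and $S_m=\theta\sigma^2I+(1-\theta)(S_b+\Sigma)=I$. The fourth-moment bound holds on the sphere because $B\le M$. It holds for the Gaussians because $\Sigma\preceq I$ and $|a_c|+(d^2+2d)^{1/4}\le B$.

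The class means of $P$ are $a_c$. By (3), those of $P'$ are

$$a_c'=a_c+\frac{\theta\gamma\zeta_{c0}}{4\pi_c}\,\delta^{k+1}w.$$

Since $|b_{cj}|\le1$, we have $|a_c'-a_c|\le\delta/4$. The drift in both models is therefore at most $3\delta/4$. Finally,

$$(I-\Pi)S_b'\Pi=\frac{\theta\gamma}{4}\,\delta^{k+1}\,w\Big(\sum_c\zeta_{c0}a_c\Big)^{\!\top}.$$

The claim follows from (2) and Lemma 1. ∎

## III. Attaining the Lower Bound

### A. Fitting the Thread Moments

Let $\psi(P)$ list the entries of $E[x_1x_1^\top]$ and all moments of $\mu$ up to degree $L$. These are observable because, for $m\le L$,

$$E[\mu_{i_1}\cdots\mu_{i_m}]=E[x_{1,i_1}\cdots x_{m,i_m}].$$

Given $n$ threads, the estimator proceeds as follows.

Step 1) Average the corresponding products over the threads to obtain $\hat\psi$.

Step 2) Choose $\hat P\in\mathcal M_\delta$ minimizing $\|\psi(\hat P)-\hat\psi\|_\infty$ to within $1/n$. A countable family with dense moment vectors suffices, so the choice can be made measurable.

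Step 3) Return $\hat V=V(\hat P)$.

The estimator uses $C,r,\delta,M$, but not the configuration. By Assumption 1 the products have bounded variances, so

$$E\|\psi(\hat P)-\psi(P)\|_\infty\le2E\|\hat\psi-\psi(P)\|_\infty+1/n=O(n^{-1/2}). \tag{5}$$

### B. Optimality of the Estimator

Let $s(D)$ be the largest $s\ge0$ such that the derivatives of orders $0,\dots,s-1$ at all the $a_c$ can be prescribed freely within $\mathcal P_D$. Clearly $s(D)\le\kappa(D)$. Write $\nu$ for the measure with mass $\pi_c$ at each $a_c$.

*Definition 3:* A configuration is *stable* if every tuple in $V^C$ near $a$ has a rounding map of order $\kappa(L-1)$ and degree at most $L-1$, with uniformly bounded coefficients.

It is *rigid* if the following holds for all $\xi\ge0$. Whenever a probability measure on $C$ points $a'_c\in\mathbb R^d$, $|a_c'|\le M$, has moments up to degree $L$ within $\xi$ of those of $\nu$, its points can be numbered so that $|a_c'-a_c|=O(\sqrt\xi)$.

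*Lemma 2:* Either of the following implies rigidity:

a) $s(t)\ge1$ for some $t$ with $2t+2\le L$;

b) $s(L)\ge2$, and no other probability measure on $V$ with at most $C$ atoms has the moments of $\nu$ up to degree $L$.

The proof is in the Appendix.

*Theorem 2:* Put $k=\kappa(L-1)$ and $s=s(L-1)$. Suppose that one of the following holds:

i) $k=1$;

ii) the configuration is rigid and stable;

iii) the configuration is rigid and $2s\ge k$.

Then $R_L(\delta)=\Theta(\delta^e)$. Moreover, uniformly over $P\in\mathcal M_\delta(\pi,a)$,

$$E\operatorname{dist}(\hat V,V)=O(\delta^e+n^{-1/2}).$$

*Proof:* Take $P\in\mathcal M_\delta(\pi,a)$ and $P'\in\mathcal M_\delta$, and put $\eta=\|\psi(P)-\psi(P')\|_\infty$. Primes refer to $P'$. By Theorem 1 and (5), it suffices to show that

$$\operatorname{dist}(V(P'),V)=O(\delta^{k+1}+\eta). \tag{6}$$

Distances are at most one, so we may assume that $\eta$ is small. We have $S_m'=I+O(\eta)$, and $V(P')$ is the image under $(S_m')^{-1/2}$ of the leading eigenspace of $(S_m')^{-1/2}S_b'(S_m')^{-1/2}$. Whenever $S_b'$ is close to $S_b$, Lemma 1 therefore gives

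$$\operatorname{dist}(V(P'),V)=O\big(\|(I-\Pi)S_b'\Pi\|+\eta\big). \tag{7}$$

In case i), applying (1) to both models gives $\|S_b'-S_b\|=O(\delta^2+\eta)$, which proves (6).

For the other cases put $\rho=\delta+\sqrt\eta$. The drift is centered within each class. By Taylor's formula, replacing $\mu$ by its class mean changes each moment by $O(\delta^2)$. Rigidity then gives $a_c'=a_c+O(\rho)$ after renumbering.

Thus, in both models, $\mu=a_c+O(\rho)$ on class $c$. Split $\mu=y+z$ and $a_c'=y_c'+z_c'$ along $V$ and $V^\perp$. Then

$$z=O(\rho),\qquad E[z\mid c]=0,\qquad E'[z\mid c]=z_c'. \tag{8}$$

Equation (1) again shows that $S_b'$ is close to $S_b$. Since $E'\mu=O(\eta)$, the block in (7) equals $Z+O(\eta)$, where

$$Z=\sum_c\pi_c'z_c'(y_c')^\top .$$

As $\rho^{k+1}=O(\delta^{k+1}+\eta)$, it remains to prove that $Z=O(\rho^{k+1}+\eta)$.

In case ii), take a rounding map $Q'$ of order $k$ at the tuple $(y_c')$, as provided by stability. On class $c$ of either model, $Q'(y)=y_c'+O(\rho^k)$. By (8),

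$$E[zQ'(y)^\top]=O(\rho^{k+1}),\qquad E'[zQ'(y)^\top]=Z+O(\rho^{k+1}).$$

The entries of $zQ'(y)^\top$ are polynomials in $\mu$ of degree at most $L$ with bounded coefficients. The two expectations therefore differ by $O(\eta)$, as required.

In case iii), the same computation with a rounding map at $a$ gives

$$\sum_c\pi_c'z_c'a_c^\top=O(\rho^{k+1}+\eta). \tag{9}$$

Choose $\phi_c\in\mathcal P_{L-1}$ with $\phi_c(y)=\mathbf 1_{\{j=c\}}+O(|y-a_j|^s)$ near each $a_j$. Compare the expectations of $\phi_c(y)$, of $\phi_c(y)(y-a_c)$ and of $\phi_c(y)z$ in the two models. This yields, in turn,

$$\pi_c'-\pi_c=O(\rho^s+\eta),\qquad y_c'-a_c=O(\rho^s+\eta),\qquad z_c'=O(\rho^{s+1}+\eta).$$

Hence $Z$ differs from the sum in (9) by $O(\rho^{2s+1}+\eta)$, and $2s\ge k$ completes the proof. ∎

We say that *the exponent is attained* when the conclusions of Theorem 2 hold.

## IV. Evaluation of the Exponent

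### A. Arbitrary Speaker Means

Regard the means as points of the complex projective space $\mathbb P^r$ that completes $V$. Their *Seshadri constant* [10], [11] is

$$\varepsilon=\inf_\Gamma\frac{\deg\Gamma}{\sum_c\operatorname{mult}_{a_c}\Gamma},$$

where $\Gamma$ ranges over irreducible curves through at least one mean. It is small when a curve of low degree passes through many speakers. A line through two means gives $\varepsilon\le1/2$. Multiplicity never exceeds degree, so $\varepsilon\ge1/C$.

*Theorem 3:* For every configuration and every $L\ge2$,

$$\lceil\varepsilon(L+r)\rceil-r+1\le e\le2+\varepsilon(L-2). \tag{10}$$

The exponent is attained whenever $L\ge(2r+1)/\varepsilon$.

*Proof:* Let $Q$ be a rounding map of order $k$ and degree at most $L-1$. Let $\Gamma$ contain at least two means. Then $Q$ is not constant on $\Gamma$, so some partial derivative $\partial_iQ_j$ does not vanish identically there. This derivative has degree at most $L-2$ and vanishes to order at least $k-1$ at every mean. By Bézout's theorem,

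$$(k-1)\sum_c\operatorname{mult}_{a_c}\Gamma\le(L-2)\deg\Gamma .$$

Curves through only one mean have ratio at least one and do not affect $\varepsilon$. This proves the right-hand inequality.

For the left-hand inequality we use the multipoint form of Demailly's interpolation criterion [10], [11, Sec. 5.1]. For integers $m\ge1$ and $D\ge0$,

$$\varepsilon(D+r+1)>m+r-1\quad\Longrightarrow\quad s(D)\ge m. \tag{11}$$

We recall the argument. For $r=1$ we have $\varepsilon=1/C$, and (11) is Hermite interpolation. For $r\ge2$, blow up the means to obtain $X$, with hyperplane class $H$ and total exceptional divisor $\mathcal E$. The class $H-\varepsilon\mathcal E$ is nef, so

$$N=(D+r+1)H-(m+r-1)\mathcal E$$

is nef and big. The Kawamata–Viehweg theorem states that $H^1(X,K_X+N)=0$ for such a divisor. Here $K_X+N=DH-m\mathcal E$, so $H^1(\mathbb P^r,\mathcal I^m(D))=0$, where $\mathcal I$ is the ideal sheaf of the means. Thus derivatives of orders below $m$ can be interpolated. Taking real parts gives real interpolants.

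With $D=L-1$, (11) gives $\kappa(L-1)\ge s(L-1)\ge\lceil\varepsilon(L+r)\rceil-r$, which completes (10).

Now let $\varepsilon L\ge2r+1$. Then

$$2s(L-1)\ge2\varepsilon L-2r\ge\varepsilon L+1\ge\kappa(L-1).$$

For $t=\lfloor L/2\rfloor-1$ we have $\varepsilon(t+r+1)\ge\varepsilon L/2>r$, so $s(t)\ge1$. Lemma 2a) and Theorem 2iii) now apply. ∎

In particular, for every configuration,

$$\lim_{L\to\infty}\frac1L\,\lim_{\delta\to0}\frac{\log R_L(\delta)}{\log\delta}=\varepsilon .$$

In the long run, each further power of $\delta$ costs $1/\varepsilon$ additional samples per thread.

### B. Affinely Independent Speaker Means

The usual setting for FLD has $C=r+1$, as with five speakers and four extracted features in [1].

*Theorem 4:* If $C=r+1$, then $e=\lfloor L/2\rfloor+1$ and the exponent is attained for every $L\ge2$.

*Proof:* Put $k=\lfloor L/2\rfloor$. Since $\varepsilon\le1/2$, (10) gives $e\le k+1$.

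Let $f_c$ be the barycentric coordinates with respect to the means. By Hermite interpolation there is a polynomial $p$ of degree at most $2k-1$ with $p(u)=O(u^k)$ at $0$ and $p(u)=1+O((u-1)^k)$ at $1$. Then

$$Q(y)=\sum_c p(f_c(y))\,a_c$$

is a rounding map of order $k$ and degree at most $L-1$. Hence $e=k+1$.

This map depends continuously on the means, which gives stability. For $L\ge4$, rigidity follows from Lemma 2a) with $t=1$. For $L\le3$, Theorem 2i) applies. ∎

### C. Speaker Means in General Position

Here "almost every" refers to Lebesgue measure on the priors and on $(\mathbb R^r)^C$, before the means are centered and embedded affinely in $\mathbb R^d$. The quantities $\kappa$, $s$ and $\varepsilon$, stability, and the conditions of Lemma 2 are unaffected by this embedding.

A rounding map of order two solves one particular interpolation problem for values and gradients. The next lemma shows that, almost everywhere, it exists only if all such problems are solvable.

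*Lemma 3:* Almost every configuration is stable for every $L\ge2$, and satisfies $\kappa(D)\ge2\iff s(D)\ge2$ for every $D\ge1$.

*Proof:* For given degree and order, rounding maps are the solutions of a linear system whose entries are polynomial in $a$. Outside a null set, the coefficient and augmented matrices of all these systems have locally constant rank. Solvability then persists nearby, and the least-norm solution is continuous. This gives stability.

After discarding another null set, each evaluation map $\mathcal P_{D-1}\to\mathbb R^C$ at the means has full rank.

Suppose that $\kappa(D)\ge2$, so that $D\ge2$. A nonzero partial derivative of the rounding map lies in the kernel of this evaluation map. Having full rank, the evaluation map must be onto.

To prove $s(D)\ge2$, we show that every relation

$$\sum_c\big[\beta_cq(a_c)+v_c^\top\nabla q(a_c)\big]=0\qquad(q\in\mathcal P_D) \tag{12}$$

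is trivial. For small $h\in V$, put $g(y)=1+h^\top y$ and $g_c=g(a_c)$. The nearby tuple $(a_c/g_c)$ has a rounding map $Q_h$ of order two and degree at most $D$. The expression $g(y)^DQ_h(y/g(y))$ is a vector polynomial of degree at most $D$. Near $a_c$ it equals $g(y)^Da_c/g_c+O(|y-a_c|^2)$. Substituting its coordinates in (12) gives

$$\sum_c\big[\beta_cg_c^{D-1}+D(h^\top v_c)g_c^{D-2}\big]a_c=0. \tag{13}$$

Substituting the coordinates of $g(y)^{D-1}y$ gives

$$\sum_c\big[\beta_cg_c^{D-1}+(D-1)(h^\top v_c)g_c^{D-2}\big]a_c+\sum_cg_c^{D-1}v_c=0. \tag{14}$$

Multiply (14) by $D$ and subtract $D-1$ times (13). This leaves

$$\sum_cg_c^{D-1}(\beta_ca_c+Dv_c)=0 .$$

As $h$ ranges over a neighborhood of zero, the polynomials $g^{D-1}$ span $\mathcal P_{D-1}$. Since evaluation is onto, $\beta_ca_c+Dv_c=0$ for each $c$.

Substituting $q=g^D$ in (12) now gives $\sum_c\beta_cg_c^{D-1}=0$. Hence every $\beta_c$ vanishes, and so does every $v_c$. The converse implication follows from $s\le\kappa$. ∎

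*Theorem 5:* For almost every configuration, the exponent is attained for every $L\ge2$. Moreover, $e\ge3$ if and only if

$$(r+1)C\le\binom{L+r-1}{r} \tag{15}$$

and $(r,L,C)$ is none of $(2,5,5)$, $(4,4,7)$, $(4,5,14)$.

*Proof:* We use two published results.

The Alexander–Hirschowitz theorem [12] states that values and gradients at $C$ general points of $r$-space impose $\min\{(r+1)C,\binom{D+r}{r}\}$ independent conditions in degree $D$. The exceptions, where they impose fewer, are $D=2$ with $2\le C\le r$, and $(r,D,C)=(2,4,5),(3,4,9),(4,3,7),(4,4,14)$.

Chiantini *et al.* [13, Theorem 1.1] show that, for $L\ge3$ and $(r+1)C<\binom{L+r}{r}$, a general sum of $C$ $L$th powers of linear forms in $r+1$ variables has a unique shortest decomposition of this kind. The exceptions are $(r,L,C)=(2,6,9),(3,4,8),(5,3,9)$.

Apply the first result with $D=L-1$. The quadratic exceptions do not occur, because $C\ge r+1$, and the case $(3,4,9)$ already violates (15). Lemma 3 then gives the stated criterion for $e\ge3$.

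If $e=2$, Theorem 2i) applies. Otherwise (15) holds. It forces $L\ge4$, implies the strict inequality required in [13], and excludes all three exceptions there.

The moments of $\nu$ up to degree $L$ determine the form $\sum_c\pi_c(t_0+t^\top a_c)^L$. By [13], for almost every configuration they determine $\nu$ among measures with at most $C$ atoms. Normalizing the priors does not affect this, since uniqueness is invariant under scaling the form. Also $s(L)\ge s(L-1)\ge2$. The configuration is therefore rigid by Lemma 2b) and stable by Lemma 3, so Theorem 2ii) applies. ∎

Table I gives some values of the threshold.

TABLE I. Smallest thread length for which $\delta^2$ can be beaten, for almost every configuration

| Speakers | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| 5 | 10 | 6 | 4 | 4 |
| 10 | 20 | 8 | 6 | 5 |
| 20 | 40 | 11 | 7 | 6 |

The slope $\varepsilon$ for general points is the subject of Nagata's conjecture and its higher-dimensional analogue. OpenAI [14] recently proved the former, and the latter for sufficiently many points. In the explicit form given by Ito [15, Theorem 1.1], $\varepsilon=C^{-1/r}$ for $C\ge3^r$ very general points of $\mathbb P^r$, $r\ge2$. The excluded tuples lie in countably many proper subvarieties, so their real points form a null set. Theorems 3 and 5 thus give the following.

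*Corollary 1:* Let $r\ge2$ and $C\ge3^r$. For almost every configuration and every $L\ge2$, we have $R_L(\delta)=\Theta(\delta^e)$ with

$$\Big\lceil\frac{L+r}{C^{1/r}}\Big\rceil-r+1\le e\le2+\frac{L-2}{C^{1/r}} .$$

## V. Discussion

The worst-case error of FLsD is of order $\delta^2$ at every thread length. For almost every configuration, no method improves this order below the threshold of Theorem 5. Beyond it, the best exponent grows linearly with the thread length, at a rate fixed by the algebraic curves through the speaker means.

Several restrictions should be kept in mind. The length $L$ counts conditionally independent samples, whereas the texture windows of [1] overlap. The constants are not uniform in $L$ or $d$, and no claim is made about the running time of the estimator. The lower bound uses non-Gaussian threads and, when $C>r+1$, a competing model that may have a very small extra discriminant eigenvalue. Stronger prior knowledge may therefore permit smaller errors.

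Finally, Theorem 1 covers all configurations, but we have not shown that it is sharp when the configuration lies in the exceptional null set, $C>r+1$, $e\ge3$ and $L<(2r+1)/\varepsilon$.

## Appendix

*Proof of Lemma 1:* Let $\Pi_T$ project onto $V_T$. Since $(I-\Pi_T)T\Pi_T=0$, we have $\|(I-\Pi)T\Pi\|\le2\|T\|\,\|\Pi-\Pi_T\|$.

For the other inequality, let $U$ and $W$ have orthonormal columns spanning $V$ and $V_T^\perp$. Then $\operatorname{dist}(V_T,V)=\|W^\top U\|$, and

$$(W^\top U)(U^\top TU)=(W^\top TW)(W^\top U)-W^\top(I-\Pi)TU .$$

We have $U^\top TU\succeq(3\lambda/4)I$, and Weyl's inequality gives $\|W^\top TW\|\le\lambda/4$. Taking norms yields $(\lambda/2)\|W^\top U\|\le\|(I-\Pi)T\Pi\|$. ∎

*Proof of Lemma 2:* The points are bounded, so only small $\xi$ matters. Let $\nu'$ be the competing measure.

a) Choose $f_c\in\mathcal P_t$ equal to one at $a_c$ and zero at the other means. Comparing moments gives

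$$\int f_c(\Pi x)^2|x-a_c|^2\,d\nu'=O(\xi),\qquad\int f_c(\Pi x)^2\,d\nu'=\pi_c+O(\xi).$$

Hence some atom of $\nu'$ is within $O(\sqrt\xi)$ of $a_c$. For small $\xi$ these atoms are distinct, and they account for all $C$ points.

b) Consider a sequence of competitors with $\xi\to0$, and any subsequential limit of their weights and points. The limiting measure has the moments of $\nu$. In particular $|(I-\Pi)x|^2$ integrates to zero, so it is supported on $V$ and equals $\nu$. By compactness, for small $\xi$ the parameters $(\pi',a')$ are therefore close to $(\pi,a)$ after renumbering. The same quadratic moment then gives $(I-\Pi)a_c'=O(\sqrt\xi)$.

On $V$, the differential of the moment map sends $(\dot\pi,\dot a)$ to the functional

$$q\mapsto\sum_c\big[\dot\pi_cq(a_c)+\pi_c\dot a_c^\top\nabla q(a_c)\big],\qquad q\in\mathcal P_L .$$

It is injective because $s(L)\ge2$. The moment map thus has a locally Lipschitz inverse on its image. Applying this to the projection of $\nu'$ onto $V$ gives $\Pi a_c'-a_c=O(\xi)$. ∎
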